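\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Hol}{\mathrm{H\ddot{o}l}}
\newcommand{\sHol}{\overline{\Hol}}
\newcommand{\wHol}{\widetilde{\Hol}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\sF}{\overline{\Fcal}}
\newcommand{\wF}{\widetilde{\Fcal}}
\newcommand{\hF}{\widehat{\Fcal}}
\newcommand{\dist}{\mathrm{dist}}
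\newcommand{\diam}{\mathrm{diam}}

\title{\bf Learning the average H\"older class itself}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average H\"older class is defined through the sampling distribution, so the learner does not know which functions it contains. We ask whether the class itself can be learned from unlabeled data. Measuring error by the $L_1$ Hausdorff distance, we prove upper bounds on every totally bounded metric space, and lower bounds that match them up to logarithmic factors on connected spaces. For exponent $\beta$ in dimension $d$, the strong-mean class is learned at the rate $n^{-\beta/(d+\beta)}$, the same as a single noiseless function from it. The weak-mean class shares this rate precisely when $d/\beta$ is at least the golden ratio, and otherwise has the slower rate $n^{-(d+\beta)/(3d+2\beta)}$. Both rates are attained by substituting the empirical measure into the definition of the class, even though average slopes do not converge uniformly. They are also attained by estimators that lie inside the true class with high probability. As an application, we give a polynomial time agnostic learner for the strong class that is proper, with no increase in the smoothness constant, and has the optimal rate.
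\end{abstract}

\section{Introduction}

In most of learning theory the hypothesis class is given, and the task is to find a good member of it. Average smoothness, introduced by \citet{AGK} and developed by \citet{HKK}, is an exception. A function belongs to the class when its local slope is small on average under the unknown distribution $\mu$. This allows steep functions, provided that they are steep only where data are rare. It also means that the learner cannot test membership, and \citeauthor{HKK} point to this as the reason that empirical risk minimization (ERM) over the class is unavailable.

Existing algorithms work around the difficulty by returning a function from a larger class, whose smoothness constant exceeds the original one by a constant or logarithmic factor. This suffices for prediction. It does not identify the class, since a constant factor in the smoothness can move the class by a constant distance. We therefore ask:
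\begin{center}
\emph{How many unlabeled examples does it take to learn the class itself?}
\end{center}
The answer depends on the kind of average. The literature considers a strong mean and a weak mean of the slope, and the bounds of \citet{HKK} on bracketing and uniform convergence are the same for both. For our question they can differ polynomially.

\paragraph{Our contributions.}
The problem is defined in Section~\ref{sec:avg}. The rates below are for a connected space of dimension $d$; the theorems are stated through covering numbers.
\begin{itemize}[leftmargin=*]
\item \textbf{Learning the strong class (Theorem~\ref{thm:strong}).} The class defined by the empirical measure converges to the true class in Hausdorff distance at the rate $n^{-\beta/(d+\beta)}$, with no logarithmic factor when $d>\beta$. The same accuracy is possible from inside the true class.
\item \textbf{Proper learning algorithm (Theorem~\ref{thm:proper}).} We give a polynomial time agnostic learner whose output belongs to the unknown class. Its excess risk has the same rate, improving on the $\widetilde O(n^{-\beta/(d+2\beta)})$ of the improper learners of \citet{HKK,HKK2}.
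\item \textbf{Learning the weak class (Theorem~\ref{thm:weak}).} For the weak class, which need not be convex, we obtain the rate $\widetilde O(n^{-\beta/(d+\beta)}+n^{-(d+\beta)/(3d+2\beta)})$.
\item \textbf{Matching lower bounds (Theorem~\ref{thm:lower}).} No estimator improves on these rates by more than logarithmic factors. Hence the weak class is polynomially harder to learn than the strong one if and only if $d/\beta<(1+\sqrt5)/2$.
\item \textbf{Illustrative examples (Section~\ref{sec:examples}).} On the unit interval, one can predict as well as the best weakly average-Lipschitz function at the rate $\widetilde O(n^{-1/2})$, while the class of these functions can be learned only at the rate $\widetilde\Theta(n^{-2/5})$.
\end{itemize}

\subsection{Related work.}

The closest results concern extending a function from a sample. \citet{AGK} showed that, after a small change to the labels, there is an extension whose true average slope is within a constant factor of the empirical one. They also approximate functions by ones of pointwise smaller slope, an idea we use throughout. The learners of \citet{HKK,HKK2} compete with average slope $L$ and guarantee average slope $O(L\log^2(n/\delta))$ for their output. \citet{EK} separate the weak and strong seminorms on the line by means of bounded variation, and the two classes by their fat-shattering dimensions. We know of no earlier work on estimating either class, or on proper agnostic learning of them.

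Distribution-dependent classes also arise in the semi-supervised model of \citet{BB}, where unlabeled data are used to estimate the compatibility of all hypotheses at once. The analogous uniform convergence fails for average slopes (Claim~\ref{claim:nouc}).

Several of our tools are borrowed. Proposition~\ref{prop:flat} generalizes the Pointwise Minimum Slope Extension (PMSE) of \citet{AGK,HKK}, which is related to constructions of \citet{Ob} and \citet{Sh}; its proof uses the formula of \citet{Mc}. Comparing a measure with its empirical version along nested partitions goes back to \citet{Du}. For the weak class we use the sampling lemma of \citet{Cl} and \citet{GW}. Our lower bounds use Assouad's method \citep{Ts} and, like that of \citet{HKK}, place the steep part of the function on a set of small mass.

\section{Preliminaries.}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a totally bounded metric space with at least two points. All functions and probability measures are Borel. We write $\nu(h):=\int h\,d\nu$ and $\norm{h}_\nu:=\nu(|h|)$, and let $\mu_n$ be the empirical measure of $(X_1,\dots,X_n)\sim\mu^n$. For a distribution $\Dcal$ on $\Omega\times[0,1]$ with marginal $\mu$, the risk is $L_\Dcal(f):=\E|f(X)-Y|$, and $L_S(f)$ is its empirical version on a sample $S$. Constants in $O(\cdot)$ are absolute unless we say otherwise, and $c>0$ denotes a sufficiently small absolute constant.

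\paragraph{Metric notions.}
The covering number $\Ncal_\Omega(t)$ is the least number of closed balls of radius $t$ that cover $\Omega$. We fix $\beta\in(0,1]$ and $L>0$, and set
\[
N(r):=\Ncal_\Omega\big((r/L)^{1/\beta}\big),\qquad
P(\eps):=\sup_{\eps\le r\le1}rN(r),\qquad
Q(\eps):=\sup_{\eps\le r\le1}\min\{N(r),\,r/\eps\}.
\]

\subsection{Average smoothness.}\label{sec:avg}

The $\beta$-slope of $f$ at $x$ is $\Lambda_f^\beta(x):=\sup_{y\ne x}|f(x)-f(y)|/\rho(x,y)^\beta$. Its sublevel sets are closed, so it is measurable. The strong and weak classes of \citet{HKK} are
\begin{align*}
\sHol^\beta_L(\Omega,\nu)&:=\{f:\Omega\to[0,1]\,:\,\nu(\Lambda^\beta_f)\le L\},\\
\wHol^\beta_L(\Omega,\nu)&:=\{f:\Omega\to[0,1]\,:\,t\cdot\nu(\Lambda^\beta_f\ge t)\le L\text{ for all }t>0\}.
\end{align*}
We abbreviate them as $\sF(\nu)$ and $\wF(\nu)$. The slope is always taken over all of $\Omega$, also when $\nu=\mu_n$.

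An \emph{estimator} maps the unlabeled sample to a class of functions. We measure its error by the Hausdorff distance
\[
\dist_\mu(\Fcal,\Gcal):=\max\Big\{\sup_{f\in\Fcal}\inf_{g\in\Gcal}\norm{f-g}_\mu\,,~\sup_{g\in\Gcal}\inf_{f\in\Fcal}\norm{f-g}_\mu\Big\}.
\]
If two classes are within distance $\eps$, then their optimal risks differ by at most $\eps$ for every labeling rule and every $1$-Lipschitz loss simultaneously.

\section{Learning the strong class}

Our first result gives two estimators. One is the empirical class $\sF(\mu_n)$. The other lies inside the true class, so all of its members are certified to be smooth on average.

\begin{theorem}\label{thm:strong}
For any $\eps,\delta\in(0,\frac12)$ there is
\[
n_0=O\left(\frac{\big(\int_{c\eps}^1\sqrt{N(r)/r}\,dr\big)^2+\log(1/\delta)}{\eps^2}\right)
=O\left(\frac{P(c\eps)\log^2(1/\eps)+\log(1/\delta)}{\eps^2}\right)
\]
and an estimator $\hF$ such that for every $\mu$ and $n\ge n_0$, with probability at least $1-\delta$:
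\begin{enumerate}[label=(\alph*)]
\item $\dist_\mu(\sF(\mu_n),\sF(\mu))\le\eps$;
\item $\hF\subseteq\sF(\mu)$ and $\dist_\mu(\hF,\sF(\mu))\le\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}[Doubling metrics]\label{rem:doubling}
Suppose that $L\ge1$ and $\Ncal_\Omega(t)\lesssim t^{-d}$ for $t\le1$, with $d>\beta$. For constant $\delta$, the first expression for $n_0$ is of order $L^{d/\beta}/\eps^{(d+\beta)/\beta}$, which corresponds to the error
\[
O\left(L^{d/(d+\beta)}\,n^{-\beta/(d+\beta)}\right).
\]
The constants here depend on $\Omega$, $d$ and $\beta$.
\end{remark}

We outline the proof, which appears in Section~\ref{proof:strong}. Given $f$ that is smooth on average for one measure, we modify it slightly so that it is smooth on average for all nearby measures. At an $L_1$ cost of order $r$, the slope of $f$ can be lowered to its infimum on every cell of a partition into $N(r)$ cells. By convexity, a fraction $p$ of this reduction costs only $pr$. Reducing the slope in this way at every scale absorbs the relative errors in the cell masses. An additive error remains, and we pay for it by truncating the largest slopes.

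\section{Proper learning algorithm}

Part (b) of Theorem~\ref{thm:strong} supplies a known subclass over which ERM can be run. The next theorem shows that proper learning can also be done efficiently, without constructing this subclass.

\begin{theorem}\label{thm:proper}
Let $\eps,\delta,n_0$ be as in Theorem~\ref{thm:strong}. There is a polynomial time algorithm that, for any distribution $\Dcal$ on $\Omega\times[0,1]$ and given $S\sim\Dcal^n$ with $n\ge n_0$, returns $h$ such that with probability at least $1-\delta$,
\[
h\in\sHol^\beta_L(\Omega,\mu)\qquad\text{and}\qquad
L_\Dcal(h)\le\inf_{f\in\sHol^\beta_L(\Omega,\mu)}L_\Dcal(f)+\eps .
\]
\end{theorem}

\begin{remark}[Tightness]
When $\Ncal_\Omega(t)\asymp t^{-d}$ with $d>\beta$, the rate in Remark~\ref{rem:doubling} matches the lower bound of \citet{HKK}, which holds already for improper learners and noiseless labels.
\end{remark}

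\begin{remark}[Computational complexity]
The algorithm accesses $\Omega$ only by evaluating $\rho^\beta$. It solves one linear program with $O(n^2)$ constraints, and then evaluates $h$ at any point in $O(n^2)$ operations.
\end{remark}

The algorithm, given in Section~\ref{proof:proper}, starts from the linear program used by \citet{AGK} and \citet{HKK2}. It then widens each fitted value to a short interval. Among all functions that pass through these intervals, one has the smallest slope at every point of $\Omega$ at once (Appendix~\ref{app:flat}), and this is the output.

\section{Learning the weak class}

The weak class constrains the mass of each level set of the slope separately. Lowering many slopes by a small fraction may leave all of them above a given level, so the previous argument does not apply. A second geometric quantity now enters the bound.

\begin{theorem}\label{thm:weak}
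For any $\eps,\delta\in(0,\frac12)$, let $\eps':=c\eps/\log^3(1/\eps)$. There is
\[
n_0=O\left(\frac{\big(P(\eps')+Q(\eps')\big)\log^2\big(N(\eps')/\eps'\big)+\log(1/\delta)}{\eps'^2}\right)
\]
and an estimator $\hF$ such that for every $\mu$ and $n\ge n_0$, with probability at least $1-\delta$:
\begin{enumerate}[label=(\alph*)]
\item $\dist_\mu(\wF(\mu_n),\wF(\mu))\le\eps$;
\item $\hF\subseteq\wF(\mu)$ and $\dist_\mu(\hF,\wF(\mu))\le\eps$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{proof:weak}. In place of a partial reduction of the slope everywhere, we make a full reduction on a random part of the space. The difficulty is that slopes are not local: lowering the slope at one point can force a change of $f$ on a set of large measure. When this happens, however, a few random values of $f$ already witness the large slope. We therefore compute slopes from auxiliary samples of doubling sizes. Level sets witnessed by a small sample come from a small family, so their mass is estimated well. Slopes that are witnessed only by a large sample are cheap to lower.

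\section{Lower bound}

Both $P$ and $Q$ are necessary, for every estimator and on every connected space.

\begin{theorem}\label{thm:lower}
Let $\Omega$ be connected, $L\cdot\diam(\Omega)^\beta\ge100$ and $0<\eps\le1/8000$. Suppose that a possibly randomized estimator satisfies $\Pr[\dist_\mu(\hF,\Fcal(\mu))\le\eps]\ge\frac34$ for every $\mu$. Then
\[
n\ge c\,\frac{P(8000\eps)}{\eps^2}\quad\text{if }\Fcal=\sF,
\qquad\qquad
n\ge c\,\frac{P(8000\eps)+Q(8000\eps)}{\eps^2}\quad\text{if }\Fcal=\wF.
\]
\end{theorem}

Thus the two sample complexities are $P/\eps^2$ and $(P+Q)/\eps^2$, up to factors polylogarithmic in $1/\eps$ and in the covering number, and a polylogarithmic rescaling of $\eps$.

\begin{corollary}[Typical case]\label{cor:golden}
Let $\Omega$ and $L$ be as in Theorem~\ref{thm:lower}, with $\Ncal_\Omega(t)\asymp t^{-d}$ for $t\le\diam(\Omega)$. Up to logarithmic factors and constants depending on $\Omega$ and $\beta$, the sample complexities of learning the strong and the weak class are respectively
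\[
\frac{L^{d/\beta}}{\eps^{(d+\beta)/\beta}}
\qquad\text{and}\qquad
\frac{L^{d/\beta}}{\eps^{(d+\beta)/\beta}}+\frac{L^{d/(d+\beta)}}{\eps^{(3d+2\beta)/(d+\beta)}} .
\]
For fixed $L$, their exponents in $1/\eps$ differ if and only if $d/\beta<(1+\sqrt5)/2$.
\end{corollary}

We sketch where $Q$ comes from; the proofs are in Section~\ref{proof:lower}. Take $k\lesssim N(r)$ small sites of mass about $1/k$, and let $f$ have a bump of height about $r$ on some of them. Removing a bump costs about $r/k$, which is too much when $k\ll r/\eps$. Now add one heavy site, with a slope somewhat below that of the bumps. The weak constraint ties the largest admissible slope there to the total mass of the sites with bumps. Knowing the class therefore reveals the mass of every set of sites to within about $\eps$, which takes $k/\eps^2$ examples.

\section{Illustrative examples}\label{sec:examples}

The separation in Corollary~\ref{cor:golden} occurs on familiar spaces. On $[0,1]$ it holds for all $\beta>(\sqrt5-1)/2$. For $\beta=1$ it holds on the Sierpi\'nski gasket, where $d=\log_23\approx1.585$, and fails on the square.

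The next two claims take $\Omega=[0,1]$ and $\beta=1$. The first shows that the empirical and true classes are not nested, however much the constant is enlarged.

\begin{claim}\label{claim:nouc}
Let $\mu$ be uniform. For every $L$ and $n$, almost surely some $f\in\sF(\mu_n)$ has $\mu(\Lambda^1_f)=\infty$, and some $f\in\sF(\mu)$ has $\mu_n(\Lambda^1_f)=\infty$.
\end{claim}

The second shows that learning a class can be harder than competing with it.

\begin{claim}\label{claim:gap}
Fix $L\ge100$ and a constant confidence level of at least $\frac34$. There is an agnostic learner with excess risk $\widetilde O(n^{-1/2})$ relative to $\wF(\mu)$ for every $\Dcal$, while the minimax error of estimating $\wF(\mu)$ is $\widetilde\Theta(n^{-2/5})$.
\end{claim}

Both claims are proved in Section~\ref{proof:examples}.

\section{Proofs}

\subsection{Common tools}\label{sec:tools}

From now on, distances refer to the metric $\sigma:=L\rho^\beta$, whose covering numbers are $N(r)$. The slope in this metric is $\Lambda_f:=\Lambda^\beta_f/L$, so the smoothness constant becomes $1$. We write $\sigma(x,z,y):=\sigma(x,z)+\sigma(z,y)$. A nonconstant function has positive slope everywhere. All of our modifications of functions come from the following lemma, proved in Appendix~\ref{app:flat}.

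\begin{lemma}\label{lem:modify}
Let $f:\Omega\to[0,1]$ and $\lambda,b:\Omega\to[0,\infty)$ satisfy
\begin{equation}\label{eq:modify}
|f(x)-f(y)|\le\lambda(z)\big(\sigma(x,z,y)+b(x)+b(y)\big)\qquad\text{for all }x,y,z\in\Omega .
\end{equation}
Then there is $g:\Omega\to[0,1]$ with $\Lambda_g\le\lambda$ and $|f-g|\le\lambda b$ everywhere.
\end{lemma}

\paragraph{Partitions.}
Given $\alpha=2^{-J}$ with an integer $J\ge1$, let $r_i:=2^i\alpha$ for $0\le i\le J$, and let $V_i$ be the centers of a smallest $r_i$-cover. Map each point of $\Omega$ to a nearest point of $V_0$, map that point to a nearest point of $V_1$, and so on, breaking ties by a fixed order. The nonempty fibers of the resulting maps $\Omega\to V_i$ form partitions $\Pi_i$. Each $\Pi_i$ refines $\Pi_{i+1}$ and has at most $N(r_i)$ cells, of diameter at most $4r_i$. Let $C_i(z)$ be the cell of $z$ in $\Pi_i$. For a given $f$, put $m_i(z):=\inf_{z'\in C_i(z)}\Lambda_f(z')$. Bounding $|f(x)-f(y)|$ through $z'\in C_i(z)$ gives
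\begin{equation}\label{eq:inf}
|f(x)-f(y)|\le m_i(z)\big(\sigma(x,z,y)+8r_i\big).
\end{equation}

\paragraph{Hellinger distance.}
For a finite partition $\Pi$, let $H_\Pi(\nu,\nu')^2:=\sum_{C\in\Pi}(\sqrt{\nu(C)}-\sqrt{\nu'(C)})^2$, and write $H_i:=H_{\Pi_i}$. If $G:\Omega\to[0,T]$ is constant on the cells of $\Pi$, the triangle inequality in $\ell_2$ gives
\begin{equation}\label{eq:hel}
\sqrt{\nu'(G)}\le\sqrt{\nu(G)}+\sqrt T\,H_\Pi(\nu,\nu').
\end{equation}
Let $Z$ be the Kullback--Leibler divergence of $\mu_n$ from $\mu$, both restricted to $\Pi$. \citet[Theorem~I.3]{Ag} proved that $\E e^{tZ}\le(1-t/n)^{1-|\Pi|}$ for $0\le t<n$. Since $H_\Pi^2\le Z$, taking $t=n/2$ shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
H_\Pi(\mu,\mu_n)^2\le2\big(|\Pi|+\log(1/\delta)\big)/n .
\end{equation}

\begin{lemma}\label{lem:transfer}
If $f,g:\Omega\to[0,1]$ satisfy $\Lambda_g\le\Lambda_f$, and $H_0(\nu,\nu')^2\le\alpha$, then
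\[
\norm{f-g}_{\nu'}\le2\norm{f-g}_\nu+2\nu(\min\{1,8\alpha\Lambda_f\})+2\alpha .
\]
\end{lemma}
\begin{proof}
Let $G(x):=\sup_{C_0(x)}|f-g|$. On $C_0(x)$, each of $f,g$ stays within $4\alpha\Lambda_f(x)$ of its value at $x$. Hence $|f-g|\le G\le|f-g|+\min\{1,8\alpha\Lambda_f\}$. By \eqref{eq:hel}, $\nu'(G)\le2\nu(G)+2\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{proof:strong}

The main step is deterministic. For a nonconstant $f\in\sF(\nu)$, let $T>0$ be the unique solution of the first equation below, and define $e$ by the second:
\begin{equation}\label{eq:T}
\nu\big((\Lambda_f-T)_+\big)=\alpha T,\qquad\quad
e:=12\alpha\Lambda_f+(1-T/\Lambda_f)_++\alpha .
\end{equation}
Since $(1-T/\Lambda_f)_+\le(\Lambda_f-T)_+/T$, we have $\nu(e)\le14\alpha$. For constant $f$ put $e:=0$.

\begin{proposition}\label{prop:strong}
Let $\eta_0,\dots,\eta_J>0$ satisfy $\sum_i\eta_i\sqrt{r_i}\le\alpha$. For every $\nu$ and $f\in\sF(\nu)$ there is $g$ with $|f-g|\le e$ such that
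\[
g\in\sF(\nu')\qquad\text{and}\qquad\norm{f-g}_{\nu'}\le46\alpha
\]
for every $\nu'$ that satisfies $H_i(\nu,\nu')\le\eta_i$ for all $i$.
\end{proposition}

\begin{proof}
We may assume that $f$ is nonconstant. For $0\le i\le J$ let
\[
a_i:=\min\{m_i,T\},\qquad b_i:=4r_i+\tfrac12(1/T-1/\Lambda_f)_+ .
\]
The pair $(a_i,b_i)$ satisfies \eqref{eq:modify}. When $a_i(z)=m_i(z)$, this follows from \eqref{eq:inf}. When $a_i(z)=T$, we use $|f(x)-f(y)|\le1$ to get
\[
\frac{|f(x)-f(y)|}{T}\le\frac{|f(x)-f(y)|}{\Lambda_f(x)}+\Big(\frac1T-\frac1{\Lambda_f(x)}\Big)_+\le\sigma(x,y)+2b_i(x),
\]
and average with the same inequality for $y$. Lemma~\ref{lem:modify} yields $g_i$ with
\[
\Lambda_{g_i}\le a_i,\qquad|f-g_i|\le4r_i\Lambda_f+(1-T/\Lambda_f)_+ .
\]
Set $g_{J+1}:=0$, $a_{J+1}:=0$ and $p_i:=\eta_i/\sqrt{r_i}$. Then $\sum_ip_ir_i=\sum_i\eta_i^2/p_i\le\alpha$. In particular $p:=\sum_ip_i\le1$ and $p_J\le\alpha$. Define the convex combination
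\[
g:=(1-p)g_0+\sum_{i=0}^Jp_i\,g_{i+1}.
\]
Since $4r_0+\sum_{i<J}4p_ir_{i+1}\le12\alpha$, we have $|f-g|\le e$.

The function $G_i:=a_i-a_{i+1}$ takes values in $[0,T]$ and is constant on the cells of $\Pi_i$. The slope is convex in the function, so
\[
\Lambda_g\le(1-p)a_0+\sum_{i=0}^Jp_ia_{i+1}=\sum_{i=0}^J\Big(1-\sum_{k\ge i}p_k\Big)G_i\le\sum_{i=0}^J(1-p_i)G_i .
\]
By \eqref{eq:hel} and the inequality $(1-p_i)(s+t)^2\le s^2+t^2/p_i$, we have $(1-p_i)\nu'(G_i)\le\nu(G_i)+T\eta_i^2/p_i$. Summing over $i$ and using the choice of $T$,
\[
\nu'(\Lambda_g)\le\nu(a_0)+\alpha T\le\nu(\min\{\Lambda_f,T\})+\nu\big((\Lambda_f-T)_+\big)=\nu(\Lambda_f)\le1 .
\]
Finally $\Lambda_g\le a_0\le\Lambda_f$ and $\eta_0^2\le\alpha$, so Lemma~\ref{lem:transfer} gives $\norm{f-g}_{\nu'}\le28\alpha+16\alpha+2\alpha$.
\end{proof}

To prove the theorem, choose $\alpha=2^{-J}\in(\eps/240,\eps/120]$ and
\[
\eta_i:=\sqrt{8\big(N(r_i)+\log(4/(\delta r_i))\big)/n}\,.
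\]
We have $\sqrt{r_iN(r_i)}\le2\int_{r_i/2}^{r_i}\sqrt{N(r)/r}\,dr$ and $\sum_i\sqrt{r_i\log(4/(\delta r_i))}=O(\sqrt{\log(1/\delta)})$. Hence $n\ge n_0$ ensures $\sum_i\eta_i\sqrt{r_i}\le\alpha$. The second expression for $n_0$ follows from $N(r)\le P(c\eps)/r$. Define
\[
\Ucal:=\{\nu:H_i(\nu,\mu_n)\le\eta_i/2\text{ for all }i\},\qquad\hF:=\bigcap_{\nu\in\Ucal}\sF(\nu).
\]
Clearly $\mu_n\in\Ucal$. By \eqref{eq:conc}, $\mu\in\Ucal$ except with probability $\sum_i\delta r_i/4\le\delta/2$. On this event $\hF\subseteq\sF(\mu)\cap\sF(\mu_n)$. Any two members of $\Ucal$ are within $\eta_i$ of each other in $H_i$. So Proposition~\ref{prop:strong}, applied with $\nu=\mu$ and with $\nu=\mu_n$, shows that every function in $\sF(\mu)\cup\sF(\mu_n)$ is within $46\alpha\le\eps$ of $\hF$ in $L_1(\mu)$. This proves (a) and (b).\qed

\subsection{Proof of Theorem~\ref{thm:proper}}\label{proof:proper}

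We keep $\alpha,\eta_i,\Ucal$ from the last proof. Let $A:=\{X_1,\dots,X_n\}$. For $v:A\to[0,1]$, let $s_v(x):=\max_{y\in A\setminus\{x\}}|v(x)-v(y)|/\sigma(x,y)$, where an empty maximum is $0$. The algorithm is as follows.
\begin{enumerate}
\item (\emph{Fit}) Minimize $L_S(v)$ over $v:A\to[0,1]$ subject to $\mu_n(s_v)\le1$. This is a linear program.
\item (\emph{Widen}) Compute $e$ on $A$ from \eqref{eq:T}, with $\nu=\mu_n$ and with $s_v$ in place of $\Lambda_f$. If $v$ is constant, let $e=0$. Set $l:=\max\{0,v-e\}$ and $u:=\min\{1,v+e\}$.
\item (\emph{Flatten}) Return the function $h$ that Proposition~\ref{prop:flat} associates with $l,u$.
\end{enumerate}

\paragraph{Properness and empirical risk.}
Suppose that $\mu\in\Ucal$. By Proposition~\ref{prop:flat}, $v$ has an extension $f$ with $\Lambda_f=s_v$ on $A$, so $f\in\sF(\mu_n)$. Proposition~\ref{prop:strong} with $\nu=\mu_n$ gives $g\in\sF(\mu)$ with $l\le g\le u$ on $A$. Then $\Lambda_h\le\Lambda_g$ everywhere, so $h\in\sF(\mu)$. Also $L_S(h)\le L_S(v)+\mu_n(e)\le L_S(v)+14\alpha$.

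For any $f^*\in\sF(\mu)$, Proposition~\ref{prop:strong} with $\nu=\mu$ gives $g^*\in\sF(\mu_n)$ with $\norm{f^*-g^*}_{\mu_n}\le46\alpha$. The restriction of $g^*$ to $A$ is feasible in the first step. Therefore
\begin{equation}\label{eq:erm}
L_S(h)\le L_S(f^*)+60\alpha .
\end{equation}

\paragraph{True risk.}
For $f\in\sF(\mu)$ let $f_i(x):=\inf_{C_i(x)}f$ and $f_{J+1}:=0$. The increment $f_i-f_{i+1}$ takes values in $[0,1]$, is constant on the cells of $\Pi_i$, and for $i<J$ is at most $8r_i\Lambda_f$. Thus $\mu((f_i-f_{i+1})^2)\le8r_i$ for all $i\le J$. Let $\zeta_k$ be independent uniform signs and $Z_C:=\frac1n\sum_k\zeta_k\mathbf 1[X_k\in C]$, so that $\E Z_C^2=\mu(C)/n$. By Cauchy--Schwarz, ignoring cells of measure zero,
\[
\E\sup_{f\in\sF(\mu)}\frac1n\sum_{k=1}^n\zeta_kf_0(X_k)
\le\sum_i\sqrt{8r_i}~\E\Big(\sum_{C\in\Pi_i}\frac{Z_C^2}{\mu(C)}\Big)^{1/2}
\le\sum_i\sqrt{\frac{8r_iN(r_i)}n}\le\alpha .
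\]
Symmetrization, contraction and McDiarmid's inequality now show that with probability at least $1-\delta/2$, all $f\in\sF(\mu)$ satisfy
$|L_\Dcal(f_0)-L_S(f_0)|\le2\alpha+\sqrt{\log(4/\delta)/(2n)}\le3\alpha$.

Let $G(x)$ be the oscillation of $f$ on $C_0(x)$. Then $|f-f_0|\le G\le8\alpha\Lambda_f$, so $\mu(G)\le8\alpha$. When $\mu\in\Ucal$, \eqref{eq:hel} gives $\mu_n(G)\le18\alpha$. Hence with probability at least $1-\delta$, we have both $\mu\in\Ucal$ and $|L_\Dcal-L_S|\le29\alpha$ on $\sF(\mu)$. By \eqref{eq:erm}, the excess risk of $h$ is then at most $118\alpha\le\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:weak}}\label{proof:weak}

Choose $\alpha=2^{-J}\in[\eps',2\eps')$. Let $I$ be the least index with $N(r_I)\le2^I$, or $I:=J$ if there is none, and set
\[
K:=\Big\lceil|\Pi_I|+2^I+\sum_{i=0}^Jr_i|\Pi_i|\Big\rceil .
\]
If $I>0$ then $N(r_{I-1})>2^{I-1}=r_{I-1}/\alpha$, so in all cases $2^I\le2Q(\alpha)$. Also $|\Pi_I|\le\max\{2^I,N(1)\}$. Therefore
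\begin{equation}\label{eq:K}
K=O\big(J\,P(\alpha)+Q(\alpha)\big).
\end{equation}
Order the cells of $\Pi_0$ so that every cell of every $\Pi_i$ is a union of consecutive ones. A \emph{run} is any union of consecutive cells of $\Pi_0$.

\paragraph{Witnessed slopes.}
For $C\in\Pi_i$ let $\Delta_C(x):=\alpha+\diam(C\cup C_0(x))$. This depends on $x$ only through $C_0(x)$, it increases with $C$, and
\begin{equation}\label{eq:Delta}
\sigma(x,z)\le\Delta_C(x)\le\sigma(x,z)+9r_i\qquad\text{for all }z\in C .
\end{equation}
For a list $W=((x_a,y_a))_{a\le q}$ in $\Omega\times\mathbb R$, define
\[
\kappa_C(W):=\max_{a,a'\le q}\frac{y_a-y_{a'}}{\Delta_C(x_a)+\Delta_C(x_{a'})}\ge0 .
\]
The second part of the next lemma is an instance of the sampling lemma \citep{Cl,GW}.

\begin{lemma}\label{lem:sampling}
Let $W$ be a list of $q\ge1$ points labeled by $f$. Let $E_C(W)$ be the set of $x$ for which appending $(x,f(x))$ to $W$ strictly increases $\kappa_C$.
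\begin{enumerate}[label=(\roman*)]
\item If $x,y\notin E_C(W)$, then $|f(x)-f(y)|\le\kappa_C(W)(\Delta_C(x)+\Delta_C(y))$.
\item If the points of $W$ and one further point $x$ are i.i.d., then $\Pr[x\in E_C(W)]\le2/(q+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa:=\kappa_C(W)$ be attained at $(a,a')$, and put $\theta:=y_a-\kappa\Delta_C(x_a)=y_{a'}+\kappa\Delta_C(x_{a'})$. If $x\notin E_C(W)$, comparing $x$ with $x_a$ and with $x_{a'}$ gives $|f(x)-\theta|\le\kappa\Delta_C(x)$. This implies (i). In a list of $q+1$ points, deleting a point outside a fixed maximizing pair leaves $\kappa_C$ unchanged. So at most two deletions decrease it, and (ii) follows by symmetry.
\end{proof}

\paragraph{Test sets.}
Let $\Bcal_j$ be the family of sets
\[
U\cup\{z:\kappa_{C_0(z)}(W)>t\},
\]
where $U$ is a union of cells of $\Pi_I$, $W$ is any list of length $q=2^jK$, and $t\in\mathbb R$. Write $M:=|\Pi_0|$. Once the cells $C_0(x_a)$ are fixed, the second set is determined by the signs of $Mq^2$ linear forms in $(y_1,\dots,y_q,t)$. Any $m$ linear forms in $k$ variables have at most $\sum_{i\le k}2^i\binom mi\le(2m+1)^k$ sign patterns. Hence $|\Bcal_j|\le2^KM^q(2Mq^2+1)^{q+1}$.

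For $0\le j<J$, let $\Scal_j$ consist of the sets $B\setminus(B'\cup R)$, where $B\in\Bcal_{j+1}$, $B'\in\Bcal_j$ and $R$ is a union of at most $2^j$ runs. Since $\emptyset\in\Bcal_0\subseteq\Bcal_1$, we have $\Bcal_0\subseteq\Scal_0$. There are at most $M^2$ runs, and $K=O(N(\alpha)+1/\alpha)$, so
\begin{equation}\label{eq:count}
\log|\Scal_j|=O\big(2^jK\log(N(\alpha)/\alpha)\big).
\end{equation}
These families do not depend on any function or measure.

\begin{proposition}\label{prop:weak}
For every $\nu$ and $f\in\wF(\nu)$ there is $g$ such that $g\in\wF(\nu')$ and $\norm{f-g}_{\nu'}=O(J^3\alpha)$ for every $\nu'$ that satisfies
\begin{equation}\label{eq:close}
H_0(\nu,\nu')\le\sqrt\alpha\qquad\text{and}\qquad
\big|\sqrt{\nu(B)}-\sqrt{\nu'(B)}\big|\le2^{j/2}\alpha\quad\text{for all }j<J,~B\in\Scal_j .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $f$ is nonconstant. Let $\gamma:=13J^2\alpha$ and $\phi(t):=t/(1+\gamma t)$, with $\phi(\infty):=1/\gamma$. A minimum is at most a weighted average, so
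\begin{equation}\label{eq:phi}
\min\{1,ts\}\le\phi(t)(s+\gamma)\qquad\text{for all }s\ge0,~t\in[0,\infty].
\end{equation}
Put $w:=\phi(\Lambda_f)$. Integrating the tail bound $\nu(\Lambda_f\ge t)\le\min\{1,1/t\}$ gives
\begin{equation}\label{eq:w}
0<\nu(w)\le\nu(\min\{\Lambda_f,1/\alpha\})\le1+\log(1/\alpha)\le2J .
\end{equation}

\emph{Step 1: a random target slope.}
Draw i.i.d.\ points from the measure $w\,d\nu/\nu(w)$ and label them by $f$. For $0\le j\le J$, let $W_j$ consist of the first $2^jK$ of them, and define
\[
\lambda_j(z):=\max\{m_I(z),\,\kappa_{C_0(z)}(W_j)\}.
\]
By \eqref{eq:Delta}, $\lambda_0\le\dots\le\lambda_J\le\Lambda_f$.

Lay the cells of $\Pi_0$ along $[0,1]$ in order, representing $C$ by a closed interval of length $\nu(C)$. Partition $[0,1]$ into $2^J$ intervals of length $\alpha$, called \emph{slots}. The cells whose intervals meet a given slot form a run. For each $0\le j\le J$, divide the slots into $2^j$ groups of equal size and choose one slot uniformly from each group, independently of everything else. Let $R_j$ be the union of the runs of the chosen slots. Each slot is chosen with probability $p_j:=2^j\alpha$, and $R_J=\Omega$. Set
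\[
j(z):=\min\{j:z\in R_j\},\qquad\lambda(z):=\phi\big(\lambda_{j(z)}(z)\big)\le w(z).
\]

\emph{Step 2: a function with this slope.}
Define
\[
b(x):=\gamma+9\alpha+\sum_{j=0}^J~\sum_{i<I}~\sum_{\substack{C\in\Pi_i\\C\cap R_j\ne\emptyset}}18r_{i+1}\,\mathbf 1[x\in E_C(W_j)] .
\]
We verify \eqref{eq:modify}. Fix $x,y,z$ and let $j:=j(z)$. Let $i$ be the least index below $I$ for which $x,y\notin E_{C_i(z)}(W_j)$, or $i:=I$ if there is none. Then
\[
|f(x)-f(y)|\le\lambda_j(z)\big(\sigma(x,z,y)+18r_i\big).
\]
For $i<I$ this follows from Lemma~\ref{lem:sampling}(i), \eqref{eq:Delta} and $\kappa_{C_i(z)}\le\kappa_{C_0(z)}$. For $i=I$ it follows from \eqref{eq:inf}. Moreover $b(x)+b(y)\ge\gamma+18r_i$. This is clear for $i=0$. For $i>0$, one of $x,y$ lies in $E_{C_{i-1}(z)}(W_j)$, and the cell $C_{i-1}(z)$ meets $R_j$ at $z$. Now \eqref{eq:phi} gives \eqref{eq:modify}. By Lemma~\ref{lem:modify}, there is $g$ with $\Lambda_g\le\lambda\le\Lambda_f$ and $|f-g|\le wb$.

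\emph{Step 3: the cost.}
A cell $C\in\Pi_i$ occupies an interval of length $\nu(C)$, which meets at most $\nu(C)/\alpha+2$ slots. So the expected number of cells of $\Pi_i$ that meet $R_j$ is at most $p_j(1/\alpha+2|\Pi_i|)$. By Lemma~\ref{lem:sampling}(ii), $\E\,\nu(w\mathbf 1_{E_C(W_j)})\le2\nu(w)/(2^jK)$. As $R_j$ and $W_j$ are independent,
\[
\frac{\E\,\nu(wb)}{\nu(w)}\le\gamma+9\alpha+72(J+1)\alpha\cdot\frac{\sum_{i<I}(2^i+2r_i|\Pi_i|)}K\le\gamma+9\alpha+144(J+1)\alpha .
\]
By \eqref{eq:w} and Markov's inequality, with probability at least $\frac12$,
\begin{equation}\label{eq:cost}
\norm{f-g}_\nu\le\nu(wb)=O(J^3\alpha).
\end{equation}

\emph{Step 4: the mass removed from each level set.}
Consider the $2^J$ thresholds $t=1/(k\alpha)$ with $1\le k\le2^J$. For each of them let $B_j:=\{\lambda_j>t\}\in\Bcal_j$, and for $j<J$ let $D_j:=B_{j+1}\setminus B_j$. Condition on the lists $W_j$. Let $Y$ be the total length that the cells of $D_j$ occupy within the slots chosen for $R_j$. Then $\nu(D_j\cap R_j)\ge Y$ and $\E Y=p_j\nu(D_j)$. Further, $Y$ is a sum of independent variables with values in $[0,\alpha]$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we get $\E e^{-Y/\alpha}\le e^{-\E Y/(2\alpha)}$, and so $\Pr[Y\le\frac12\E Y-3J\alpha]\le e^{-3J}$. Thus with probability at least $1-J2^Je^{-3J}>\frac34$,
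\begin{equation}\label{eq:removed}
\nu(D_j\setminus R_j)\le(1-p_j/2)\,\nu(D_j)+3J\alpha\qquad\text{for all $j<J$ and all these thresholds.}
\end{equation}
Fix an outcome for which \eqref{eq:cost} and \eqref{eq:removed} both hold. This determines $g$ without reference to $\nu'$.

\emph{Step 5: changing the measure.}
Let $\nu'$ satisfy \eqref{eq:close}. Lemma~\ref{lem:transfer}, \eqref{eq:w} and \eqref{eq:cost} give $\norm{f-g}_{\nu'}=O(J^3\alpha)$. It remains to show that $g\in\wF(\nu')$.

Fix a threshold from Step 4. Since $D_j\setminus R_j\in\Scal_j$,
\[
\nu'(D_j\setminus R_j)\le\Big(\sqrt{\nu(D_j\setminus R_j)}+\sqrt{p_j\alpha}\Big)^2\le(1+p_j/2)\,\nu(D_j\setminus R_j)+3\alpha\le\nu(D_j)+9J\alpha ,
\]
where the last step uses \eqref{eq:removed}. Likewise $\nu'(B_0)\le(\sqrt{\nu(B_0)}+\alpha)^2\le\nu(B_0)+3\alpha$. If $\lambda(z)>\phi(t)$, then $z\in B_{j(z)}$. So either $z\in B_0$, or $z\in D_j$ for some $j<j(z)$, in which case $z\notin R_j$. Therefore
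\[
\nu'(\lambda>\phi(t))\le\nu'(B_0)+\sum_{j<J}\nu'(D_j\setminus R_j)\le\nu(B_J)+12J^2\alpha\le1/t+12J^2\alpha .
\]
Rounding an arbitrary $t\ge1$ down to a threshold increases $1/t$ by at most $\alpha$. Hence
\[
\nu'(\lambda>\phi(t))\le1/t+\gamma=1/\phi(t)
\]
for all $t\ge1$, and trivially also for $0<t<1$. The values $\phi(t)$ fill $(0,1/\gamma)$, and $\lambda\le1/\gamma$. So $\nu'(\lambda>\tau)\le1/\tau$ for all $\tau>0$. Taking limits from below gives the same bound for $\nu'(\lambda\ge\tau)$. As $\Lambda_g\le\lambda$, we conclude that $g\in\wF(\nu')$.
\end{proof}

To prove the theorem, let $\Ucal$ be the set of $\nu$ for which the pair $(\nu,\mu_n)$ satisfies \eqref{eq:close} with the right-hand sides halved, and let $\hF:=\bigcap_{\nu\in\Ucal}\wF(\nu)$. Apply \eqref{eq:conc} to $\Pi_0$, which has at most $K/\alpha$ cells, with failure probability $\delta/2$. Apply it also to $\{B,\Omega\setminus B\}$ for each $B\in\Scal_j$, with failure probability $\delta/(2J|\Scal_j|)$. By \eqref{eq:count}, $\mu\in\Ucal$ with probability at least $1-\delta$ once $n$ exceeds a constant multiple of
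\[
\big(K\log(N(\alpha)/\alpha)+\log(1/\delta)\big)/\alpha^2 .
\]
By \eqref{eq:K}, this holds for $n\ge n_0$. Any two members of $\Ucal$ satisfy \eqref{eq:close}, and the error $O(J^3\alpha)$ is at most $\eps$ when $c$ is small. Parts (a) and (b) follow from Proposition~\ref{prop:weak} exactly as at the end of Section~\ref{proof:strong}.\qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:golden}}\label{proof:lower}

\paragraph{Geometry.}
Fix $r\in[8000\eps,1]$ and let $s:=r/4$. The space $(\Omega,\sigma)$ is connected and has diameter at least $100$. Hence every distance in $[0,40]$ is attained from every point, and in particular $N(r)\ge20$. Take a maximal set of points at mutual distances at least $r$; it has at least $N(r)$ elements. Take also three points at mutual distances at least $20$. The open balls of radius $10$ around these three are disjoint. So two of the three, say $u_0$ and $x_*$, are both at distance at least $10$ from a third of the separated set.

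Thus for any even $k\le N(r)/3$, we can choose $u_1,\dots,u_k$ at mutual distances at least $4s$, and at distance at least $10$ from $u_0$ and $x_*$. Choose $v_i$ with $\sigma(u_i,v_i)=\ell_i$, where $\ell_i:=s$ for $i\ge1$ and $\ell_0\in[s,\frac12]$ is specified below. We call $\{u_i,v_i\}$ \emph{site} $i$. Sites $1,\dots,k$ are at mutual distances at least $2s$. Site $0$ and $x_*$ are at distance at least $9$ from them and from each other. We will define functions on the support of a measure on these points, and extend them by Proposition~\ref{prop:flat}, which preserves the slopes on the support.

\paragraph{Reduction to testing.}
Let $w\in[s,\frac14]$ and $\eta\in(0,\frac12]$. For $\xi\in\{\pm1\}^{k/2}$, the measure $\mu_\xi$ gives sites $2a-1$ and $2a$ the masses $(1+\eta\xi_a)w/k$ and $(1-\eta\xi_a)w/k$. The remaining mass is placed on site $0$ and $x_*$, independently of $\xi$. The mass of each site is split equally between its two points. Note that $\mu_{\xi'}\le3\mu_\xi$ for all $\xi,\xi'$.

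Call $\xi,\xi'$ \emph{far} if they differ in at least an eighth of their coordinates. In that case, writing $\mu:=\mu_\xi$ and $\mu':=\mu_{\xi'}$, the union $U$ of the sites $i\ge1$ of $\mu$-mass $(1-\eta)w/k$ satisfies
\begin{equation}\label{eq:far}
\mu(U)=(1-\eta)w/2,\qquad\mu'(U)\ge\mu(U)+\eta w/8 .
\end{equation}
Suppose that $\dist_{\mu'}(\Fcal(\mu),\Fcal(\mu'))>4\eps$ for all far pairs. Given $\hF$, let $\hat\xi$ be any index with $\dist_{\mu_{\hat\xi}}(\hF,\Fcal(\mu_{\hat\xi}))\le\eps$, or an arbitrary index if there is none. If the estimator succeeds under $\mu_\xi$, then the triangle inequality gives $\dist_{\mu_{\hat\xi}}(\Fcal(\mu_\xi),\Fcal(\mu_{\hat\xi}))\le3\eps+\eps$, so $\xi,\hat\xi$ are not far. Hence the expected fraction of wrong coordinates is at most $\frac18+\frac14$.

By Assouad's lemma, for uniform $\xi$ this fraction is at least $(1-V)/2$, where $V$ is the largest total variation distance between $\mu_\xi^n$ and $\mu_{\xi'}^n$ over indices that differ in one coordinate. So $V\ge\frac14$. For such indices, the divergence between $\mu_\xi$ and $\mu_{\xi'}$ is $\frac{2\eta w}k\log\frac{1+\eta}{1-\eta}\le8w\eta^2/k$. Pinsker's inequality now gives
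\begin{equation}\label{eq:assouad}
n\ge k/(64w\eta^2).
\end{equation}
It remains to separate the classes of a far pair.

\paragraph{The strong class.}
Take $w:=s$ and $\ell_0:=\frac12$, and give site $0$ the mass $1-w$. Let $f(v_i):=0$ and $f(u_i):=t_i\ell_i$, where $t_i:=1/s$ for the sites in $U$, $t_i:=1/(2s)$ for the other sites $i\ge1$, and $t_0:=\frac{1+\eta}{4(1-w)}\in[\frac14,\frac12]$. By the separation of the sites, $\Lambda_f=t_i$ on site $i$. So
\[
\mu(\Lambda_f)=\tfrac{1-\eta}2+\tfrac{1+\eta}4+\tfrac{1+\eta}4=1,\qquad\mu'(\Lambda_f)\ge1+\eta/16 ,
\]
using \eqref{eq:far}. Any $g$ has slope at least $t_i-(|f-g|(u_i)+|f-g|(v_i))/s$ on site $i$. For $g\in\sF(\mu')$ this gives $1\ge\mu'(\Lambda_f)-\frac2s\norm{f-g}_{\mu'}$, that is, $\norm{f-g}_{\mu'}\ge\eta s/32$.

This exceeds $4\eps$ for $\eta:=1000\eps/s\le\frac12$. With $k$ the largest even integer at most $N(r)/3$, \eqref{eq:assouad} yields $n\ge c\,rN(r)/\eps^2$.

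\paragraph{The weak class.}
Take $\ell_0:=w$. Give site $0$ the mass $w$, and give $x_*$ the mass $1-2w$. Define $t,t'$ by
\[
1/t:=w+\mu(U),\qquad1/t':=1/t+\eta w/16 .
\]
Then $\frac1{2w}<t'<t\le\frac4{5w}$ and $t-t'=tt'\eta w/16\ge\eta/(64w)$. Let $f(u_0):=tw$, let $f(u_i):=s/w$ for the sites in $U$, and let $f:=0$ on the rest of the support. The slope of $f$ equals $1/w$ on $U$ and $t$ on site $0$. It is at most $1/(2w)$ on the other sites, and at most $1/9$ at $x_*$. So $\mu(\Lambda_f\ge\tau)$ is at most $2w$ for $\tau\in(1,\frac1{2w}]$, at most $1/t$ for $\tau\in(\frac1{2w},t]$, at most $w/2$ for $\tau\in(t,\frac1w]$, and zero for larger $\tau$. Hence $f\in\wF(\mu)$.

Let $g\in\wF(\mu')$. If $g(u_0)-g(v_0)<t'w$, then
\[
\norm{f-g}_{\mu'}\ge\tfrac w2(t-t')w\ge\eta w/128 .
\]
Otherwise $\Lambda_g\ge t'$ on site $0$. Let $U'$ be the union of the sites in $U$ with $g(u_i)-g(v_i)<t's$. Then $w+\mu'(U\setminus U')\le\mu'(\Lambda_g\ge t')\le1/t'$, so \eqref{eq:far} gives $\mu'(U')\ge\eta w/16$. In particular $U'$ contains a site, so also $\mu'(U')\ge w/(2k)$. On each site in $U'$ we have $|f-g|(u_i)+|f-g|(v_i)\ge s/w-t's\ge s/(5w)$, whence $\norm{f-g}_{\mu'}\ge\mu'(U')s/(10w)$. In both cases,
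\[
\norm{f-g}_{\mu'}\ge\tfrac1{160}\min\big\{\eta w,~s\max\{\eta,1/k\}\big\}.
\]
Each of the following choices makes this larger than $4\eps$.
\begin{itemize}
\item Take $w:=s$, with $\eta$ and $k$ as for the strong class. Then \eqref{eq:assouad} gives $n\ge c\,rN(r)/\eps^2$.
\item Take $w:=\frac14$, $\eta:=4000\eps$, and $k$ the largest even integer at most $\min\{N(r)/3,\,r/(4000\eps)\}$. This minimum is at least $2$. Then \eqref{eq:assouad} gives $n\ge c\min\{N(r),r/(8000\eps)\}/\eps^2$.
\end{itemize}
Taking suprema over $r$ proves the theorem.\qed

\paragraph{Proof of Corollary~\ref{cor:golden}.}
Connectedness forces $d\ge1$, so $a:=d/\beta\ge1$. Since $N(r)\asymp(L/r)^a$, we have $P(\eps)\asymp L^a\eps^{1-a}$. The functions $(L/r)^a$ and $r/\eps$ cross at $r=k\eps$, with common value $k:=(L/\eps)^{a/(a+1)}$. For small $\eps$ we have $k\ge1$. If $k\eps\le1$, then $Q(\eps)\asymp k$. Otherwise $Q(\eps)\lesssim k\le k^{a+1}\eps\asymp P(\eps)$. In both cases $P+Q\asymp L^a\eps^{1-a}+k$, and the sample complexities follow from Theorems~\ref{thm:strong}, \ref{thm:weak} and~\ref{thm:lower}. Finally, $2+\frac a{a+1}>a+1$ is equivalent to $a^2-a-1<0$.\qed

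\subsection{Proofs from Section~\ref{sec:examples}}\label{proof:examples}

\paragraph{Proof of Claim~\ref{claim:nouc}.}
In the usual metric, $\mathbf 1[x>\frac12]$ has slope $|x-\frac12|^{-1}$. This is not integrable, and is almost surely finite on the sample. The function $\sqrt{|x-X_1|}$ has slope at most $|x-X_1|^{-1/2}$, which is integrable, and has infinite slope at $X_1$. Small positive multiples of these two functions prove the claim.\qed

\paragraph{Proof of Claim~\ref{claim:gap}.}
The estimation rate is Corollary~\ref{cor:golden} with $d=\beta=1$. For prediction, let $f\in\wF(\mu)$ and define $\phi$ with $\gamma:=1/n$. By \eqref{eq:phi}, Lemma~\ref{lem:modify} applies with $\lambda=\phi(\Lambda_f)$ and $b=\gamma$. As in \eqref{eq:w}, the resulting $g$ satisfies $\mu(\Lambda_g)\le1+\log n$ and $\norm{f-g}_\mu\le(1+\log n)/n$. It remains to apply Theorem~\ref{thm:proper} with $L(1+\log n)$ in place of $L$.\qed

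\section{Discussion}

We have shown that average H\"older classes can be recovered from unlabeled data. In dimension $d>\beta$, recovering the whole strong class takes no more examples, up to a constant, than learning one of its members, and the learner never needs to leave the class. The weak class can be polynomially harder, because its level-set constraints can encode the masses of sets too heavy to be ignored.

Some questions remain. We have not determined the logarithmic factors for the weak class, or for the strong class when $d=\beta$. The upper bounds hold on all totally bounded spaces, but the lower bounds use connectedness. Some such assumption is needed: if all $\sigma$-distances are at least $1$, both classes contain every function and there is nothing to learn. A characterization for disconnected spaces is open. Finally, our inner estimator of the weak class is not computationally efficient, and we do not know the optimal rate of proper agnostic learning for that class.

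\appendix
\section{The flattest function in a bracket}\label{app:flat}

The PMSE minimizes the slope at all points among functions with prescribed values. Here we prescribe intervals in place of values. We use the notation of Section~\ref{sec:tools}.

\begin{lemma}\label{lem:bracket}
Let $l\le u$ be functions $\Omega\to[0,1]$, and let $\lambda:\Omega\to[0,\infty)$. There is $g$ with $l\le g\le u$ and $\Lambda_g\le\lambda$ if and only if
\begin{equation}\label{eq:three}
l(x)-u(y)\le\lambda(z)\,\sigma(x,z,y)\qquad\text{for all }x,y,z\in\Omega .
\end{equation}
It suffices to check \eqref{eq:three} when $\lambda(z)\le\min\{\lambda(x),\lambda(y)\}$.
\end{lemma}

\begin{proof}
Necessity follows from $l(x)-u(y)\le|g(x)-g(z)|+|g(z)-g(y)|$. For sufficiency, define
\[
D(x,y):=\inf_z\lambda(z)\,\sigma(x,z,y).
\]
This function is symmetric, and $0\le D(x,y)\le\lambda(x)\sigma(x,y)$. It also satisfies the triangle inequality. Indeed, $\sigma(x,z,y)+\sigma(y,z',x')$ is at least both $\sigma(x,z,x')$ and $\sigma(x,z',x')$. Keeping whichever of $z,z'$ has the smaller $\lambda$, we get
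\[
\lambda(z)\sigma(x,z,y)+\lambda(z')\sigma(y,z',x')\ge D(x,x').
\]
Let $g(x):=\inf_y\{u(y)+D(x,y)\}$. Taking $y=x$ shows that $g\le u$, and \eqref{eq:three} shows that $g\ge l$. Moreover $|g(x)-g(x')|\le D(x,x')\le\lambda(x)\sigma(x,x')$. So $\Lambda_g\le\lambda$, and in particular $g$ is continuous.

For the last assertion, if $\lambda(z)>\min\{\lambda(x),\lambda(y)\}$, replace $z$ by whichever of $x,y$ attains the minimum. This does not increase the right-hand side of \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:modify}]
Let $l:=\max\{0,f-\lambda b\}$ and $u:=\min\{1,f+\lambda b\}$. Inequality \eqref{eq:three} is trivial if $l(x)=0$ or $u(y)=1$. Otherwise, when $\lambda(z)\le\min\{\lambda(x),\lambda(y)\}$, assumption \eqref{eq:modify} gives
\[
l(x)-u(y)\le f(x)-f(y)-\lambda(z)\big(b(x)+b(y)\big)\le\lambda(z)\sigma(x,z,y).
\]
Now apply Lemma~\ref{lem:bracket}.
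\end{proof}

\begin{proposition}\label{prop:flat}
Let $A\subseteq\Omega$ be finite and nonempty, and let $l\le u$ be functions $A\to[0,1]$. Define
\[
\lambda^*(z):=\max_{x\ne y\in A}\frac{(l(x)-u(y))_+}{\sigma(x,z,y)},\qquad
h(z):=\min_{y\in A}\{u(y)+\lambda^*(z)\sigma(z,y)\},
\]
with $\lambda^*:=0$ if $|A|=1$. Then $h$ maps $\Omega$ to $[0,1]$ and satisfies $l\le h\le u$ on $A$. For every $g$ with $l\le g\le u$ on $A$, we have $\Lambda_h=\lambda^*\le\Lambda_g$ on $\Omega$. If $l=u=v$, then the slope of $h$ at each point of $A$ equals the slope of $v$ computed within $A$.
\end{proposition}

\begin{proof}
The necessity argument in Lemma~\ref{lem:bracket} gives $\Lambda_g\ge\lambda^*$ for every such $g$. If $\max l\le\min u$, then $\lambda^*=0$ and $h$ is the constant $\min u$, so all the assertions hold.

Otherwise $\lambda^*>0$ everywhere. Extend $l$ by $0$ and $u$ by $1$ outside $A$. Then \eqref{eq:three} holds for $\lambda^*$, so there is $g^*$ with $l\le g^*\le u$ and $\Lambda_{g^*}=\lambda^*$. For all $x,y\in A$ and $z\in\Omega$,
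\[
l(x)-\lambda^*(z)\sigma(x,z)\le g^*(z)\le u(y)+\lambda^*(z)\sigma(z,y).
\]
The outer terms are equal for the pair that attains $\lambda^*(z)$. Hence $g^*=h$.

Finally, if $l=u=v$ and $z\in A$, the necessity argument applied within $A$ shows that $\lambda^*(z)$ is at most the slope of $v$ at $z$. The reverse inequality holds because $h$ extends $v$.
\end{proof}

\end{document}
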